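# A DIRECT PROOF OF THE NECESSARY CONDITIONS IN MULTIOBJECTIVE DYNAMIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the necessary conditions of Bellaassali and Jourani for multiobjective control problems with a sub-Lipschitzian differential inclusion, a closed endpoint constraint, a locally Lipschitzian objective, and a regular preference. The Euler–Lagrange, transversality, and maximum conditions follow from Ekeland's principle applied to one least-squares functional, and from one passage to the limit. No necessary condition for a Bolza problem or a control problem is invoked. For convex-valued inclusions, the Hamiltonian condition is also proved directly.

**Key words.** multiobjective optimal control, preference, differential inclusions, Euler–Lagrange inclusion, Hamiltonian inclusion, decoupling

**AMS subject classifications.** 49K24, 90C29

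## 1. Introduction.

We study local solutions of the problem

$$
\text{(P)}\qquad \min f(x(a),x(b)),\qquad (x(a),x(b))\in S,\qquad \dot x(t)\in F(t,x(t))\ \text{ a.e. } t\in[a,b].
$$

Here $S\subset\mathbb R^n\times\mathbb R^n$ is closed, the sets $F(t,x)\subset\mathbb R^n$ are closed and depend measurably on $t$, and the values of $f:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ are compared by a preference $\prec$.

In [19], Zhu obtained Hamiltonian conditions for (P) when $F$ is Lipschitzian, bounded, and convex-valued. In [2, Theorem 3.1], Bellaassali and Jourani treated unbounded nonconvex inclusions that are sub-Lipschitzian in the sense of Loewen and Rockafellar [13]. Their proof follows the scheme of Ioffe [9] and has two cases, according to whether the constraints satisfy an error bound. In each case it applies necessary conditions for a generalized Bolza problem [12] to approximating problems with truncated velocities, and then takes two successive limits. The Hamiltonian condition is deduced from Rockafellar's dualization theorem [16].

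The main difficulty is already present for one objective, where several methods are known. In [15], Mordukhovich used discrete approximations. Ioffe [9] relied on the Bolza theorem of Ioffe and Rockafellar [11], while Vinter and Zheng [18] started from the smooth maximum principle. In [7], Clarke reached more general, stratified conditions through a series of reductions, and Ioffe [10] gave a shorter proof of these by reduction to unconstrained problems. A recent account of the theory is [4]. These methods first obtain necessary conditions for an auxiliary class of problems and then transfer them to the inclusion.

The proof below needs no such intermediate theorem. It also needs no case distinction on the constraints, no exact penalty, no relaxation, and no truncation of velocities. We regard a point $(u,v)$ of the graph of $F(t,\cdot)$ as a control for the equation $\dot x=v$, and we nearly minimize a root sum of squares in which the mismatch $x-u$ is one term. The normalized residuals are the multipliers. The mismatch is weighted by the velocity-dependent Lipschitz modulus of $F$. With this weight a single pointwise comparison, inequality (14), gives compactness of the multipliers, their nontriviality, and the maximum condition.

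The ingredients have a history. Separating $u$ from $x$ at the cost of a penalty is Clarke's decoupling [6], [7]; this and the related device of [18] are the closest antecedents of our argument. Using a Euclidean norm of residuals that optimality keeps away from zero is Mordukhovich's method of metric approximations [14]. Needle variations at an approximate minimizer go back to Ekeland [8], and the level sets of the preference are handled as in [19], [2]. The passage from the Euler–Lagrange inclusion to the Hamiltonian one is due to Rockafellar [16] and Ioffe [9] (see also [3]), and the quadratic regularization in our proof of it is borrowed from that line of work. Our contribution is the choice of functional and the estimate that let these ideas prove the theorem in one pass.

Section 2 lists the general tools. Section 3 states the theorem, and section 4 proves it. Routine verifications are collected in the appendix.

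## 2. Background.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $d(y;C)$ for the distance from $y$ to $C$. An *arc* is an element of $W^{1,1}=W^{1,1}([a,b],\mathbb R^n)$, normed by $\|x\|=|x(a)|+\|\dot x\|_1$.

For a closed set $C$, a point $c\in C$, and $\eta\ge0$, put

$$
\hat N_\eta(C;c)=\{\zeta:\ \langle\zeta,c'-c\rangle\le\eta|c'-c|+o(|c'-c|)\ \text{ for } c'\in C\}.
$$

The limiting normal cone $N(C;c)$ consists of the limits of vectors $\zeta_i\in\hat N_{\eta_i}(C;c_i)$ with $c_i\to c$ in $C$ and $\eta_i\to0$. The limiting subdifferential of a lower semicontinuous (l.s.c.) function $g$ and the coderivative of $F(t,\cdot)$ are

$$
\partial g(x)=\{\zeta:(\zeta,-1)\in N(\operatorname{epi}g;(x,g(x)))\},
$$

$$
D^*F(t,x,v)(y^*)=\{q:(q,-y^*)\in N(\operatorname{Gr}F(t,\cdot);(x,v))\}.
$$

The mapping $N(C;\cdot)$ has closed graph. So does $\partial g$, along sequences $x_i\to x$ with $g(x_i)\to g(x)$. A local Lipschitz constant of $g$ bounds $\partial g$. If a local minorant of $g$ agrees with $g$ at $x$ and is differentiable there, its gradient belongs to $\partial g(x)$.

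We use the following textbook facts, of which (d) and (e) are needed only for the Hamiltonian condition.

**(a)** (Ekeland [8].) Let $\Phi\ge0$ be l.s.c. on a closed subset $M$ of a Banach space, and let $\xi^0\in M$ satisfy $\Phi(\xi^0)\le\delta^2$, where $\delta>0$. Then some $\bar\xi\in M$ with $\|\bar\xi-\xi^0\|\le\delta$ and $\Phi(\bar\xi)\le\delta^2$ minimizes $\Phi+\delta\|\cdot-\bar\xi\|$ on $M$.

**(b)** ([17, Theorem 8.15 and Corollary 10.9].) If $g$ is Lipschitzian near $c$ and $c$ locally minimizes $g+\delta|\cdot-c|$ on a closed set $C\subset\mathbb R^l$, then $0\in\partial g(c)+N(C;c)+\delta\mathbb B$.

**(c)** ([1, Theorems 8.1.4 and 8.2.9].) Let $C\subset\mathbb R^l$ be closed, and let $\rho(t,c)$ be measurable in $t$ and continuous in $c\in C$. If the sets $G(t)=\{c\in C:\rho(t,c)=0\}$ are nonempty, then $G$ has countably many measurable selections whose values are dense in each $G(t)$.

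**(d)** ([17, Exercise 6.18].) Every $\zeta\in N(C;c)$ is a limit of vectors $\zeta_i$ for which there are $c_i\to c$ in $C$ and $\tau_i>0$ with $\langle\zeta_i,c'-c_i\rangle\le|c'-c_i|^2/(2\tau_i)$ for all $c'\in C$.

**(e)** ([5, Theorem 2.5.1].) If $g$ is Lipschitzian near $x$ and $q\in\partial g(x)$, then $\langle q,e\rangle\le\limsup\langle\nabla g(x'),e\rangle$ for every $e$, where $x'\to x$ through points of differentiability.

We also need a familiar compactness statement.

**LEMMA 2.1.** *Let $(p_j)$ be a uniformly bounded sequence of arcs with $|\dot p_j|\le\psi$ a.e., where $\psi$ is integrable. Then a subsequence converges uniformly to an arc $p$, and $\dot p(t)\in\operatorname{co}A(t)$ a.e., where $A(t)$ is the set of cluster points of $(\dot p_j(t))$ along that subsequence.*

*Proof.* The Arzelà–Ascoli theorem gives a uniform limit $p$. It is an arc because $|p(t')-p(t)|\le\int_t^{t'}\psi$ for $t<t'$. By Fatou's lemma,

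$$
\langle e,p(t')-p(t)\rangle\le\int_t^{t'}\limsup_j\langle e,\dot p_j(s)\rangle\,ds\qquad(e\in\mathbb Q^n).
$$

For almost every $t$ the set $A(t)$ is nonempty and compact, and differentiation gives $\langle e,\dot p(t)\rangle\le\max_{q\in A(t)}\langle e,q\rangle$ for all $e\in\mathbb Q^n$. The separation theorem finishes the proof. ∎

## 3. The main result.

**DEFINITION 3.1.** *$F$ is sub-Lipschitzian at an arc $z$ if there are $\beta,\varepsilon>0$ and an integrable function $k$ such that, for almost every $t$,*

$$
d(y;F(t,x))\le d(y;F(t,x'))+\big(k(t)+\beta|y-\dot z(t)|\big)|x-x'| \tag{1}
$$

*whenever $x,x'\in z(t)+\varepsilon\mathbb B$ and $y\in\mathbb R^n$.*

This is [2, Definition 3.1], with the parameter $N$ there decreased to $|y-\dot z(t)|$.

Let $\prec$ be a nonreflexive preference on $\mathbb R^m$, and put $\mathcal L(r)=\{s:s\prec r\}$. A feasible arc $z$ is a *local solution* of (P) if no feasible arc $x$ in some $W^{1,1}$-neighborhood of $z$ satisfies $f(x(a),x(b))\prec f(z(a),z(b))$.

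**DEFINITION 3.2.** *The preference is regular at $r$ if*

$(A_1)$ *$s\in\operatorname{cl}\mathcal L(s)$ for every $s\in\mathbb R^m$;*

$(A_2)$ *$s\prec r$ and $\theta\in\operatorname{cl}\mathcal L(s)$ imply $\theta\prec r$.*

In [2], $(A_2)$ is stated for arbitrary related pairs; only the instance above is needed. As in [2], we set

$$
\tilde N(\operatorname{cl}\mathcal L(r),r)=\limsup_{s,\theta\to r}N(\operatorname{cl}\mathcal L(s);\theta),\qquad H(t,x,p)=\sup_{v\in F(t,x)}\langle p,v\rangle .
$$

The subdifferential $\partial H$ is taken with respect to $(x,p)$.

**THEOREM 3.1** (Bellaassali and Jourani). *Let $z$ be a local solution of* (P) *and let $r=f(z(a),z(b))$. Assume that $f$ is Lipschitzian near $(z(a),z(b))$, that $F$ is sub-Lipschitzian at $z$, and that $\prec$ is regular at $r$. Then there are an arc $p$, a number $\lambda\ge0$, and a unit vector $w\in\tilde N(\operatorname{cl}\mathcal L(r),r)$ such that $(\lambda,p)\ne0$ and*

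$$
\dot p(t)\in\operatorname{co}D^*F(t,z(t),\dot z(t))(-p(t))\quad\text{a.e.}, \tag{2}
$$

$$
(p(a),-p(b))\in\lambda\,\partial\langle w,f\rangle(z(a),z(b))+N(S;(z(a),z(b))), \tag{3}
$$

$$
\langle p(t),\dot z(t)\rangle=H(t,z(t),p(t))\quad\text{a.e.} \tag{4}
$$

*If $F$ is convex-valued, the same arc $p$ also satisfies*

$$
\dot p(t)\in\operatorname{co}\{q:(-q,\dot z(t))\in\partial H(t,z(t),p(t))\}\quad\text{a.e.} \tag{5}
$$

*Remark 3.1.* The Lipschitz property of $f$ is not listed in the statement in [2], but it is used in the proof there (Part 2, Step 1), and it cannot be omitted. Take $n=m=1$, the order $<$, $F\equiv\{0\}$, $S=\{0\}\times\mathbb R$, and $f(x,y)=x^{1/3}$. Then $z=0$, $w=1$, and $\partial f(0,0)=\emptyset$. Even if the first term of (3) is dropped when $\lambda=0$, conditions (2) and (3) force $p=0$.

*Example 1* (one objective). For $m=1$ and the order $<$, we have $\tilde N=[0,\infty)$ and $w=1$. The proof below therefore also establishes the usual single-objective conditions for sub-Lipschitzian inclusions.

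## 4. Proof of Theorem 3.1.

Replace $F(t,x)$ by $F(t,z(t)+x)-\dot z(t)$, and translate $f$ and $S$ accordingly. Conditions (2)–(5) are invariant under this change, so we assume $z=0$. We also assume $k\ge1$ and put

$$
K(t,v)=k(t)+\beta|v|.
$$

Choose $\varepsilon$ so small that (1) holds on $2\varepsilon\mathbb B$, that $f$ has a Lipschitz constant $L$ on $\varepsilon\mathbb B$, and that $0$ is optimal among feasible arcs with $\|x\|\le\varepsilon$. Let

$$
G(t)=\{(u,v):\ |u|\le\varepsilon,\ v\in F(t,u)\}.
$$

Outside a null set of times, which we discard, $G(t)$ is closed and contains $(0,0)$, and fact (c) applies to $G$ (see the appendix). By (1),

$$
d(v;F(t,x))\le K(t,v)|x-u|\qquad\text{for }(u,v)\in G(t),\ |x|\le\varepsilon. \tag{6}
$$

### Part 1 (conditions (2)–(4)).

**Step 1** (*application of Ekeland's principle*). Let $\delta_j=2^{-j}\varepsilon$ for $j\ge1$. By $(A_1)$ we can choose $r_j\prec r$ with $|r_j-r|\le\delta_j^2$. Put $\Theta_j=\operatorname{cl}\mathcal L(r_j)$. Then $r_j\in\Theta_j$ by $(A_1)$, and every $\theta\in\Theta_j$ satisfies $\theta\prec r$ by $(A_2)$.

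Consider quadruples $\xi=(c,\theta,u,v)\in\mathbb R^{2n}\times\mathbb R^m\times L^1\times L^1$, where $c=(c^a,c^b)$, with the norm $|c|+|\theta|+\|u\|_1+\|v\|_1$. Let $M_j$ be the set of those satisfying

$$
c\in S,\qquad\theta\in\Theta_j,\qquad(u(t),v(t))\in G(t)\ \text{a.e.},\qquad|c|+\|v\|_1\le\varepsilon .
$$

Define $x_\xi(t)=c^a+\int_a^tv$ and

$$
\Phi(\xi)=\Big(|f(c)-\theta|^2+|x_\xi(b)-c^b|^2+\int_a^bK(t,v)\,|x_\xi-u|^2\,dt\Big)^{1/2}.
$$

The set $M_j$ is closed, and $\Phi$ is finite and l.s.c. on it (see the appendix). Moreover $\Phi>0$ on $M_j$. Indeed, $\Phi(\xi)=0$ would make $x_\xi$ a feasible arc with $\|x_\xi\|\le\varepsilon$ and objective value $\theta\prec r$.

Since $\Phi(0,r_j,0,0)\le\delta_j^2$, fact (a) gives a minimizer $\xi_j=(c_j,\theta_j,u_j,v_j)$ of $\Phi+\delta_j\|\cdot-\xi_j\|$ on $M_j$ such that

$$
\|\xi_j-(0,r_j,0,0)\|\le\delta_j,\qquad 0<\sigma_j:=\Phi(\xi_j)\le\delta_j^2. \tag{7}
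$$

In particular, the constraint $|c|+\|v\|_1\le\varepsilon$ is inactive at $\xi_j$. Because $\Phi-\sigma_j\le(\Phi^2-\sigma_j^2)/(2\sigma_j)$, we have

$$
\frac{\Phi(\xi)^2-\sigma_j^2}{2\sigma_j}+\delta_j\|\xi-\xi_j\|\ge0\qquad\text{for all }\xi\in M_j. \tag{8}
$$

Write $x_j=x_{\xi_j}$ and $K_j(t)=K(t,v_j(t))$. Define a vector $w_j$ and an arc $p_j$ by

$$
w_j=\frac{f(c_j)-\theta_j}{\sigma_j},\qquad p_j(b)=\frac{c_j^b-x_j(b)}{\sigma_j},\qquad\dot p_j=\frac{K_j\,(x_j-u_j)}{\sigma_j}.
$$

The equality $\Phi(\xi_j)=\sigma_j$ then reads

$$
|w_j|^2+|p_j(b)|^2+\int_a^b\frac{|\dot p_j|^2}{K_j}\,dt=1. \tag{9}
$$

**Step 2** (*three variations*). In this step $j$ is fixed. Varying only $\theta$ in (8) and using (b), we obtain

$$
w_j\in N(\Theta_j;\theta_j)+\delta_j\mathbb B. \tag{10}
$$

Next vary only $c$. This adds the constant $c^a-c_j^a$ to $x_j$. Expand the squares in (8) and use $\int_a^b\dot p_j=p_j(b)-p_j(a)$. Since $f$ is Lipschitzian, the remainder is $O(|c-c_j|^2)$. Hence, for $c\in S$ near $c_j$,

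$$
\langle w_j,f(c)-f(c_j)\rangle-\langle(p_j(a),-p_j(b)),c-c_j\rangle+2\delta_j|c-c_j|\ge0. \tag{11}
$$

Finally we vary $(u,v)$. Put

$$
\Lambda_j(t,u,v)=\frac{K(t,v)|x_j(t)-u|^2}{2\sigma_j}-\langle p_j(t),v\rangle+\delta_j\big(|u-u_j(t)|+|v-v_j(t)|\big).
$$

We claim that

$$
(u_j(t),v_j(t))\ \text{ minimizes }\ \Lambda_j(t,\cdot,\cdot)\ \text{ on } G(t)\quad\text{for a.e. } t. \tag{12}
$$

Suppose not. By (c), there are a measurable selection $(u',v')$ of $G$, a number $\gamma>0$, and a set $E_0$ of positive measure on which

$$
\Lambda_j(t,u',v')\le\Lambda_j(t,u_j,v_j)-\gamma .
$$

Shrinking $E_0$, we may assume that $k$, $v'$, and $v_j$ are bounded on it. Take $E\subset E_0$ of small measure $h>0$, and let $(u,v)$ equal $(u',v')$ on $E$ and $(u_j,v_j)$ elsewhere. Then $\xi=(c_j,\theta_j,u,v)\in M_j$. The arc $y=x_\xi-x_j$ vanishes at $a$ and is uniformly $O(h)$. Expanding in $y$ gives

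$$
\begin{aligned}
\frac{\Phi(\xi)^2-\sigma_j^2}{2\sigma_j}={}&-\langle p_j(b),y(b)\rangle+\int_a^b\langle\dot p_j,y\rangle\,dt\\
&+\int_E\frac{K(t,v)|x_j-u|^2-K_j|x_j-u_j|^2}{2\sigma_j}\,dt+O(h^2).
\end{aligned}\tag{13}
$$

The remainder consists of the terms quadratic in $y$ and of the integral over $E$ of a bounded function times $y$. After integration by parts, the first two terms on the right equal $-\int_E\langle p_j,v-v_j\rangle\,dt$. Thus (8) yields

$$
0\le\int_E\big(\Lambda_j(t,u',v')-\Lambda_j(t,u_j,v_j)\big)\,dt+O(h^2)\le-\gamma h+O(h^2).
$$

This is false for small $h$, which proves (12).

**Step 3** (*the basic estimate*). Put $d_j(t)=|x_j(t)-u_j(t)|$. By (7), $|x_j(t)|\le\delta_j<\varepsilon$. We may therefore compare, in (12), with any pair $(x_j(t),v)$ such that $v\in F(t,x_j(t))$. The first term of $\Lambda_j$ vanishes at such a pair, so for a.e. $t$

$$
\frac{K_jd_j^2}{2\sigma_j}+\langle p_j,v-v_j\rangle\le\delta_j\big(d_j+|v-v_j|\big)\qquad\text{for all }v\in F(t,x_j(t)). \tag{14}
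$$

By (6) we can choose $v$ with $|v-v_j|\le K_jd_j$. As $K_j\ge1$, this gives $K_jd_j^2/(2\sigma_j)\le K_jd_j(|p_j|+2\delta_j)$. Therefore

$$
\frac{|\dot p_j|}{K_j}=\frac{d_j}{\sigma_j}\le2\big(|p_j|+2\delta_j\big)\quad\text{a.e.} \tag{15}
$$

Since $\sum_j\|v_j\|_1\le\varepsilon$, we have $v_j\to0$ a.e., and every $K_j$ is bounded by the integrable function $\psi=k+\beta\sum_j|v_j|$. By (9) and the Cauchy–Schwarz inequality, $|p_j(t)|\le1+\|\psi\|_1^{1/2}$. Hence (15) provides a constant $C$, independent of $j$, with

$$
|\dot p_j|\le C\psi,\qquad d_j\le C\sigma_j\quad\text{a.e.} \tag{16}
$$

In particular $u_j\to0$ a.e. Inserting (15) into (9), we also get

$$
1\le|w_j|^2+|p_j(b)|^2+4\int_a^b\psi\,\big(|p_j|+2\delta_j\big)^2dt. \tag{17}
$$

**Step 4** (*passage to the limit*). Take a subsequence along which $w_j\to\bar w$ and $p_j\to p$ as in Lemma 2.1. Put $\lambda=|\bar w|$. By (17), $(\lambda,p)\ne0$.

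*The vector $w$.* Since $r_j,\theta_j\to r$, (10) gives $\bar w\in\tilde N(\operatorname{cl}\mathcal L(r),r)$. If $\lambda>0$, take $w=\bar w/\lambda$. If $\lambda=0$, any unit vector of this cone will serve, and one exists for the following reason. We have $r\notin\Theta_j$ because $r\not\prec r$. If $\theta_j'$ is a point of $\Theta_j$ nearest to $r$, then $\theta_j'\to r$ and $(r-\theta_j')/|r-\theta_j'|\in N(\Theta_j;\theta_j')$. Take for $w$ a cluster point of these unit vectors. In both cases $\bar w=\lambda w$.

*Condition* (3). Inequality (11) remains true if $w_j$ is replaced by $\bar w$ and $2\delta_j$ by $\delta_j'=2\delta_j+L|w_j-\bar w|$. By (b),

$$
(p_j(a),-p_j(b))\in\lambda\,\partial\langle w,f\rangle(c_j)+N(S;c_j)+\delta_j'\mathbb B .
$$

The subgradients are bounded, $c_j\to0$, and $\delta_j'\to0$. Closedness of the two graphs gives (3).

*Condition* (4). Fix $t$ outside the countably many null sets met so far, and let $v\in F(t,0)$. By (6), there are points of $F(t,x_j(t))$ converging to $v$. Use them in (14), discard the nonnegative first term, and let $j\to\infty$. This gives $\langle p(t),v\rangle\le0$. Since $0\in F(t,0)$, we conclude that $H(t,0,p(t))=0$, which is (4).

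*Condition* (2). For the same $t$, let $(u,v)\in G(t)$ and $\Delta=(u-u_j(t),v-v_j(t))$. In (12), use $K(t,v)\le K_j+\beta|v-v_j|$ and expand the square. For fixed $j$ and $\Delta\to0$, this gives

$$
\langle(\dot p_j,p_j),\Delta\rangle\le\Big(2\delta_j+\frac{\beta d_j^2}{2\sigma_j}\Big)|\Delta|+O(|\Delta|^2).
$$

By (16), it follows that

$$
(\dot p_j(t),p_j(t))\in\hat N_{\eta_j}\big(G(t);(u_j(t),v_j(t))\big),\qquad\eta_j=2\delta_j+\tfrac12\beta C^2\sigma_j\to0 .
$$

Thus every cluster point $q$ of $(\dot p_j(t))$ satisfies $(q,p(t))\in N(G(t);(0,0))$. Near the origin, $G(t)$ coincides with $\operatorname{Gr}F(t,\cdot)$. Lemma 2.1 now gives (2).

### Part 2 (condition (5), when $F$ is convex-valued).

The argument is finite-dimensional and does not use the sequences of Part 1. Fix $t$ at which (1), (2), and (4) hold, and omit it from the notation, so that $p$ is now a vector. The set

$$
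Q=\{q':\ |q'|\le k|p|,\ (-q',0)\in\partial H(0,p)\}
$$

is compact. Let $(q,p)\in N(G;(0,0))$ and $e\in\mathbb R^n$. We shall find $q'\in Q$ with $\langle q',e\rangle\ge\langle q,e\rangle$. By separation this shows that $q\in\operatorname{co}Q$, and so (2) implies (5).

**Step 1** (*projection on the velocity sets*). By (d), there are $(x_i,v_i)\to(0,0)$ in $G$, with $|x_i|<\varepsilon$, vectors $(q_i,s_i)\to(q,p)$, and numbers $\tau_i>0$ such that

$$
\langle q_i,x-x_i\rangle+\langle s_i,v-v_i\rangle\le\frac{|x-x_i|^2+|v-v_i|^2}{2\tau_i}\qquad\text{for all }(x,v)\in G .
$$

We may decrease $\tau_i$ so that $\tau_i\to0$. Put $y_i=v_i+\tau_is_i$, so that $y_i\to0$. The last inequality becomes

$$
\frac{|y_i-v|^2}{2\tau_i}\ge\frac{\tau_i|s_i|^2}{2}+\langle q_i,x-x_i\rangle-\frac{|x-x_i|^2}{2\tau_i}\qquad\text{for all }(x,v)\in G, \tag{18}
$$

with equality at $(x_i,v_i)$.

For $|x|\le\varepsilon$, let $\pi_i(x)$ be the projection of $y_i$ on the convex set $F(x)$, and let

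$$
\varphi_i(x)=\frac{d(y_i;F(x))^2}{2\tau_i}.
$$

The function $\varphi_i$ is Lipschitzian by (1), and $\pi_i$ is continuous (see the appendix). By (18), $\pi_i(x_i)=v_i$ and $q_i\in\partial\varphi_i(x_i)$.

By (e), there are points $x_i'$ arbitrarily near $x_i$ at which $q_i'=\nabla\varphi_i(x_i')$ exists and $\langle q_i',e\rangle\ge\langle q_i,e\rangle-1/i$. Put

$$
v_i'=\pi_i(x_i'),\qquad s_i'=(y_i-v_i')/\tau_i .
$$

Choose $x_i'$ so near $x_i$ that $|x_i'|<\varepsilon$ and $(x_i',v_i',s_i')$ is within $1/i$ of $(x_i,v_i,s_i)$. By (1), $|q_i'|\le(k+\beta|y_i|)|s_i'|$. Along a subsequence we therefore have $q_i'\to q'$, where $|q'|\le k|p|$ and $\langle q',e\rangle\ge\langle q,e\rangle$.

**Step 2** (*a minorant of the Hamiltonian*). For $|x|\le\varepsilon$ and $s\in\mathbb R^n$,

$$
H(x,s)\ge\langle s,\pi_i(x)\rangle\ge\langle s,y_i\rangle-\frac{\tau_i}{2}|s|^2-\varphi_i(x).
$$

Both inequalities are equalities at $(x_i',s_i')$. For the first, this holds because $s_i'$ is normal to the convex set $F(x_i')$ at $v_i'$. For the second, it holds because $y_i-v_i'=\tau_is_i'$. The right-hand side is differentiable at $(x_i',s_i')$, with gradient $(-q_i',v_i')$. Hence

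$$
(-q_i',v_i')\in\partial H(x_i',s_i').
$$

Moreover $(x_i',s_i')\to(0,p)$ and $H(x_i',s_i')=\langle s_i',v_i'\rangle\to0=H(0,p)$. In the limit, $(-q',0)\in\partial H(0,p)$. Thus $q'\in Q$, and the theorem is proved. ∎

## 5. Appendix.

- *$G(t)$ is closed, and* (c) *applies.* In the original coordinates, $G(t)$ is the zero set in $\varepsilon\mathbb B\times\mathbb R^n$ of
$$
\rho(t,u,v)=d(\dot z(t)+v;F(t,z(t)+u)).
$$
By (1) and the feasibility of $z$, this function is finite and continuous in $(u,v)$ on $2\varepsilon\mathbb B\times\mathbb R^n$. Take simple functions $z_l\to z$ and $y_l\to\dot z$ a.e., with $|z_l-z|\le\varepsilon$. For fixed $|u|\le\varepsilon$ and $v$, the functions $d(y_l(t)+v;F(t,z_l(t)+u))$ are measurable and converge a.e. to $\rho(t,u,v)$. So $\rho$ is measurable in $t$.

- *$M_j$ is closed, and $\Phi$ is finite and l.s.c. on it.* Finiteness follows from $|x_\xi-u|\le2\varepsilon$. Along a convergent sequence in $M_j$ the arcs $x_\xi$ converge uniformly, and every subsequence has a further subsequence along which $(u,v)$ converges a.e. The limit lies in $M_j$ because $S$, $\Theta_j$, and $G(t)$ are closed. Fatou's lemma gives lower semicontinuity.

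- *$\pi_i$ is continuous.* As $x'\to x$, we have $|y_i-\pi_i(x')|\to d(y_i;F(x))$ by (1). So the points $\pi_i(x')$ stay bounded and, since $G$ is closed, each of their cluster points is a point of $F(x)$ nearest to $y_i$. By convexity, $\pi_i(x)$ is the only such point.

- *$H(t,\cdot,\cdot)$ is l.s.c. on $\varepsilon\mathbb B\times\mathbb R^n$.* It is a supremum of continuous functions:
$$
H(t,x,s)=\sup_{y\in\mathbb R^n}\{\langle s,y\rangle-|s|\,d(y;F(t,x))\}.
$$
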